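# Online Harmonizing Gradient Descent for Imbalanced Data Streams: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on skewed data streams often reweight their gradient steps to protect the minority class. Online Harmonizing Gradient Descent (OHGD) chooses these weights automatically, and the main theorem of [Zhou *et al.*, 2023] asserts that its hinge-loss regret is $O(\sqrt T)$. This paper shows that the theorem is false, so it has no proof at full strength, simple or otherwise. On a one-dimensional stream satisfying all of its assumptions, every weight lies in $[1/2,4]$ and the regret is at least $T/600$. We give a short, self-contained proof of a corrected statement. Beyond an explicit horizon, the published bound holds with its original constants once a weighted loss of the comparator is added. A bound of the same order holds at every horizon. The added term vanishes for a comparator of zero loss, and its linear dependence on the comparator's loss is unavoidable.

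## 1 Introduction

In tasks such as fault diagnosis and intrusion detection, examples arrive one at a time and the class of interest is rare. Online Gradient Descent (OGD) [Zinkevich, 2003] processes such a stream in one pass with $O(\sqrt T)$ regret. However, its benchmark is the fixed classifier of least total loss, which may ignore the rare class altogether.

OHGD [Zhou *et al.*, 2023] responds by multiplying each step by a weight. The weight depends on the class ratio, the current loss and the gradients accumulated by each class. Theorem 1 of that work claims that OHGD retains $O(\sqrt T)$ regret for the *unweighted* loss. These two aims can conflict, since weights that protect the minority class can keep the learner away from the unweighted optimum.

Our goal was a simpler proof of that theorem. **We do not prove it as stated, because it is false.** The contributions are the following.

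- *Counterexample.* OHGD has linear regret on a periodic stream with imbalance ratio 2. This refutes Theorems 1 and 2 of [Zhou *et al.*, 2023], with or without projection or weight clipping.
- *Method.* We compare each OHGD step with a shorter, non-increasing step before summing. This needs no auxiliary lemma and no estimate on the sum of the weights.
- *Theoretical guarantee.* For $T\ge81(D+1)\rho^3$, where $D$ bounds the diameter of the domain and $\rho$ is the imbalance ratio, the published bound holds up to a weighted loss of the comparator. For smaller $T$, it holds up to that term and an absolute constant factor.
- *Sharpness.* For clipped weights, the correction has the right order in the comparator's loss.

Section 2 credits the ideas we use. Section 3 states the published claim and proves the corrected bound. Section 4 gives the counterexample, and Section 5 summarizes.

## 2 Related Work

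We review the sources of our technique and then the existing analyses of OHGD.

### 2.1 Online Learning

The analysis of OGD in [Zinkevich, 2003] tracks the squared distance to the comparator and sums by parts, using that the step sizes do not increase. [Reddi *et al.*, 2018] observed that the original analysis of Adam wrongly assumes such monotonicity, and refuted its conclusion with one-dimensional losses of period three. The gap in the analysis of OHGD is of the same kind. Our counterexample follows their pattern, although the dynamics to be controlled are different.

Our one-step hinge-loss inequality is the one behind Lemma 1 of [Crammer *et al.*, 2006]. Analyzing an aggressive update by comparing its progress with that of a conservative one is also an established idea [Shalev-Shwartz and Singer, 2007], [Chen and Orabona, 2023]. We apply these ideas to OHGD and derive what we need directly.

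### 2.2 Learning with Imbalanced Data

Cost-sensitive online learning [Wang *et al.*, 2014] runs OGD on a loss that includes class costs. OHGD places its weights in the step size and measures regret with the original loss. The only other regret argument for harmonized steps that we know is Proposition 1 of [Zhou *et al.*, 2025], which concerns different weights. Its proof has the same gap (Section 3.2), but we make no claim about its statement. We know of no earlier refutation of the OHGD bound.

## 3 Methodology

We fix the setting, recall the algorithm and its claimed guarantee, and then prove the corrected guarantee.

### 3.1 Problem Formulation

A stream consists of pairs $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$. The hinge loss is $\mathcal L_t(\mathbf w)=\max(0,1-y_t\langle\mathbf w,\mathbf x_t\rangle)$. For iterates $\mathbf w_t$ and a comparator $\mathbf w^*$, write

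$$\ell_t=\mathcal L_t(\mathbf w_t),\qquad \ell_t^*=\mathcal L_t(\mathbf w^*),\qquad R(T)=\sum_{t=1}^T(\ell_t-\ell_t^*).$$

Round $t$ is *active* if $\ell_t>0$, and $\mathcal M$ is the set of active rounds. Let $M_n^t$ and $M_p^t$ count the active negative and positive rounds up to and including $t$. We use the assumptions of [Zhou *et al.*, 2023].

**Assumption 1.** *Every instance has $\|\mathbf x_t\|\le1$. The total numbers of negative and positive instances satisfy $N_n/N_p=\rho\ge1$.*

**Assumption 2.** *The domain $\mathcal W$ is a closed convex set with $\mathbf 0\in\mathcal W$ and diameter at most $D$.*

Throughout, $K=D+1$.

### 3.2 Online Harmonized Gradient Descent

OHGD starts from $\mathbf w_1=\mathbf 0$. It stores the *responses* $G_t^n$ and $G_t^p$ accumulated by the two classes before round $t$, both initialized to 1. On an inactive round, the model and the responses are unchanged. On an active round it sets

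$$\alpha_t=\frac{2\ell_t}{G_t^n+G_t^p}\cdot\begin{cases}\rho_tG_t^n,&y_t=+1,\\ G_t^p,&y_t=-1,\end{cases}\qquad \mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t+\lambda_t\alpha_ty_t\mathbf x_t),\tag{1}$$

and adds $\lambda_t\alpha_t\|\mathbf x_t\|$ to the response of class $y_t$.

Here $\rho_t$ estimates the imbalance ratio, and the published theorems take $\rho_t=\rho$. The *clipped* variant truncates $\alpha_t$ to $[10^{-2},10^2]$. The original algorithm omits the Euclidean projection $\Pi_{\mathcal W}$, and its analysis presumes that the iterates remain in $\mathcal W$. Eq. 1 includes that case.

Let $\epsilon=\min_{t\in\mathcal M}\alpha_t>0$. Taking the minimum over more rounds would only weaken the following bound.

**Claim** ([Zhou *et al.*, 2023], Theorem 1). *With the learning rate*

$$\lambda_t=\sqrt{\frac{K}{\rho M_n^t+M_p^t}},\tag{2}$$

*every comparator satisfies $R(T)\le B_T$, where*

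$$B_T=\frac{K^{3/2}\sqrt\rho}{2}\left(\frac{2\epsilon+1}{\epsilon}\sqrt T-1\right).\tag{3}$$

**Remarks.** Put $d_t=\|\mathbf w_t-\mathbf w^*\|$. Between its Eqs. 15 and 16, the published proof bounds $\sum_t(d_t^2-d_{t+1}^2)/(2\alpha_t\lambda_t)$ by $D^2/(2\epsilon\lambda_T)$. Summation by parts gives $d_t^2$ the coefficient

$$\frac1{2\alpha_t\lambda_t}-\frac1{2\alpha_{t-1}\lambda_{t-1}}.$$

This can be negative, and then $d_t^2$ cannot be replaced by $D^2$.

### 3.3 Theoretical Justification

Set $\bar\epsilon=\min(\epsilon,1)$ and define the correction

$$\Delta_T=\sum_{t\in\mathcal M}\left(\frac{\alpha_t}{\bar\epsilon}-1\right)\ell_t^*.\tag{4}$$

Each term is non-negative. The proof below uses one property of the weight formula, namely $0<\alpha_t\le2\rho\ell_t$. It implies that, after a short warm-up, a step is never longer than the current loss.

**Theorem 1.** *Under Assumptions 1 and 2, run OHGD, clipped or not, with $0<\rho_t\le\rho$ and the learning rate in Eq. 2. For every $\mathbf w^*\in\mathcal W$,*

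$$R(T)\le B_T+\Delta_T\qquad\text{if }T\ge81K\rho^3,\tag{5}$$

$$R(T)\le B_T+\Delta_T+3D\sqrt{K\rho T}\qquad\text{for every }T.\tag{6}$$

*Proof.* Inactive rounds do not move the model and contribute at most 0 to the regret. Discard them and number the active rounds $1,\dots,m$, where $m\le T$. Then $\lambda_t$ is non-increasing and $\sqrt{K/(\rho t)}\le\lambda_t\le\sqrt{K/t}$.

The rounds with $2\rho\lambda_t>1$ form an initial segment $1,\dots,n$, the warm-up. Each contributes at most $D$ to the regret, since $\mathcal L_t$ is 1-Lipschitz.

For $t>n$, put $\eta_t=\alpha_t\lambda_t$ and $h_t=\bar\epsilon\lambda_t$. If clipping raised $\alpha_t$, then $\eta_t=h_t$. Otherwise $h_t\le\eta_t\le2\rho\lambda_t\ell_t\le\ell_t$. Projection does not increase the distance to $\mathbf w^*$, and $y_t\langle\mathbf w^*-\mathbf w_t,\mathbf x_t\rangle\ge\ell_t-\ell_t^*$. Expanding the square therefore gives

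$$d_t^2-d_{t+1}^2\ \ge\ \eta_t(2\ell_t-\eta_t)-2\eta_t\ell_t^*\ \ge\ h_t(2\ell_t-h_t)-2\eta_t\ell_t^*,\tag{7}$$

where the second inequality holds because $u(2\ell_t-u)$ increases on $[0,\ell_t]$.

Divide by $2h_t$ and sum. Since $h_t$ is non-increasing and $d_t\le D$, summation by parts is now valid:

$$\sum_{t=n+1}^m\left(\ell_t-\frac{\alpha_t}{\bar\epsilon}\ell_t^*\right)\le\frac{D^2}{2\bar\epsilon\lambda_m}+\frac12\sum_{t=n+1}^mh_t\le\sqrt{K\rho}\left(\frac{D\sqrt T}{2\bar\epsilon}+\sqrt T-\frac12\right).$$

The last step uses $D\le K$, $\bar\epsilon\le1\le\rho$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$. Add the warm-up, use $1/\bar\epsilon\le1/\epsilon+1$, and compare with Eq. 3:

$$R(T)\le B_T+\Delta_T+D\left(n-\tfrac12\sqrt{K\rho}\,(\sqrt T-1)\right).\tag{8}$$

If the warm-up has $a$ negative and $b$ positive rounds, its definition gives $n\le\rho a+b<4K\rho^2$. For $T\ge81K\rho^3$ we have $\sqrt T-1\ge8\sqrt{K\rho^3}$, so the last term of Eq. 8 is non-positive. This proves Eq. 5.

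For any $T$, Assumption 1 gives $a/\rho+b\le2N_p\le2T/\rho$. By Cauchy–Schwarz, $n^2\le(\rho a+b)(a/\rho+b)\le8K\rho T$, which proves Eq. 6. □

**Remarks.** If $\mathbf w^*$ separates the stream with margin 1, then $\Delta_T=0$ and Eq. 5 is exactly the published inequality. The extra term in Eq. 6 is at most $6B_T$, so short horizons cost only an absolute constant factor. We have not determined whether that term is needed.

The condition $\mathbf w^*\in\mathcal W$ cannot be dropped, even for separable streams. In dimension one with $x_t=y_t/(2K)$, the comparator $2K$ has zero loss, while every point of $\mathcal W$ loses at least $1/2$ per round.

## 4 Negative Results

We now show that the Claim fails, and that a correction of the order of $\Delta_T$ is necessary.

### 4.1 Settings

**Data stream.** Take $d=1$, $\mathcal W=[-1,1]$ and $w^*=-1$. Every instance is $x_t=r:=1/100$, and the labels repeat the pattern $-1,-1,+1$. When $3\mid T$, Assumptions 1 and 2 hold with $\rho=D=2$. On $\mathcal W$ the loss is $1-ry_tw>0$, so every round is active.

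**The covered variants.** To make the result independent of implementation details, we allow any equal initial responses $G_1^n=G_1^p\ge1/2$, any non-increasing learning rates, and any ratio estimates, subject to

$$0<\lambda_t\le\sqrt{3/t},\qquad|\rho_{3k}-2|\le1/k\qquad(t,k\ge1).\tag{9}$$

This covers both Eq. 2 and $\lambda_t=1/\sqrt t$. It covers $\rho_t=2$ and the running ratio with both counts initialized to 1, which at $t=3k$ is $(2k+1)/(k+1)$ or $(2k+1)/k$ according to whether the current label is counted. It also covers Eq. 8 of [Zhou *et al.*, 2023], which omits the factor 2 from the update: halve the learning rates and the responses.

### 4.2 Accumulative Loss Analysis

**Theorem 2.** *In this setting, $|w_t|\le1/6$ and $1/2\le\alpha_t\le4$ for all $t$, so neither projection nor clipping ever acts. For every $T$ divisible by 3,*

$$R(T)\ge T/600.\tag{10}$$

*Proof.* Let $\gamma_s=\rho_s$ on positive rounds and $\gamma_s=1$ on negative rounds, so that $1\le\gamma_s\le3$. Any block of consecutive terms of the periodic sequence $-1,-1,2,\dots$ has sum in $[-2,2]$. Summation by parts and Eq. 9 therefore give, for every interval $I$ of rounds,

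$$\Big|\sum_{s\in I}\lambda_sy_s\gamma_s\Big|\le2\lambda_1+\sum_{k\ge1}\lambda_{3k}|\rho_{3k}-2|\le2\sqrt3+\sum_{k\ge1}k^{-3/2}<7.\tag{11}$$

We bound $w_t$ by induction, starting from $w_1=0$. Suppose that $|w_s|\le1/6$ for all $s\le t$. Then no projection has acted before round $t$. Each step has moved the model in the direction of its label by exactly the amount added to the response, so $w_s=G_s^p-G_s^n$ for $s\le t$. With $S_s=G_s^n+G_s^p\ge1$, Eq. 1 becomes

$$\alpha_s=\gamma_s\left(1-\frac{y_sw_s}{S_s}\right)(1-ry_sw_s).\tag{12}$$

Hence $\frac12<(\frac56)^2\le\alpha_s\le3\cdot\frac76\cdot\frac{601}{600}<4$. Moreover, $\alpha_s\le\gamma_s$ if $y_sw_s\ge0$, and $\alpha_s\ge\gamma_s$ if $y_sw_s\le0$.

Let $v=w_t+r\lambda_ty_t\alpha_t$ be the next point before projection, and choose $\sigma\in\{-1,+1\}$ with $\sigma v=|v|$. Let $j\le t$ be the last index with $\sigma w_j\le0$. It exists because $w_1=0$. For $j<s\le t$ we have $\sigma w_s>0$, so the preceding comparison gives $\sigma y_s\alpha_s\le\sigma y_s\gamma_s$. By Eq. 11,

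$$|v|=\sigma w_j+r\sum_{s=j}^t\lambda_s\sigma y_s\alpha_s\le r\Big(\lambda_j\alpha_j+\sigma\sum_{s=j+1}^t\lambda_sy_s\gamma_s\Big)\le\frac{4\sqrt3+7}{100}<\frac16.$$

Thus $w_{t+1}=v$, which closes the induction.

Finally, $\ell_t-\ell_t^*=-ry_t(1+w_t)$, and $\sum_{t\le T}y_t=-T/3$ when $3\mid T$. Therefore

$$R(T)=\frac{rT}{3}-r\sum_{t=1}^Ty_tw_t\ge\frac{rT}{3}-\frac{rT}{6}=\frac{T}{600}.\qquad\square$$

**Remarks.** Here $\epsilon\ge1/2$, so $B_T<15\sqrt T$. The Claim therefore fails for every multiple of 3 with $T\ge9000^2$. Theorem 2 of [Zhou *et al.*, 2023], for $\lambda_t=1/\sqrt t$, would give $R(T)\le(D^2/(2\epsilon)+\rho D+\rho)\sqrt T\le10\sqrt T$, so it fails as well.

The failure comes from the intended rebalancing. The weights hold the model near 0, whereas the unweighted loss on $\mathcal W$ is smallest at $-1$.

### 4.3 Rationality of the Correction

Write $L^*=\sum_{t\le T}\ell_t^*$ for the total loss of the comparator.

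**Corollary 1.** *Consider clipped OHGD with $\rho_t=\rho$ and the learning rate in Eq. 2. For fixed $D$ and $\rho$, every stream satisfying Assumption 1 and every $\mathbf w^*\in\mathcal W$ have $R(T)=O(\sqrt T+L^*)$. Conversely, for $\mathcal W=[-1,1]$, $D=\rho=2$ and any positive multiples of three $T_0\le T$, some such stream and comparator have $L^*\le T_0$ and $R(T)\ge T_0/600$.*

*Proof.* Clipping gives $\epsilon\ge10^{-2}$ and $\Delta_T\le10^4L^*$, so Eq. 6 yields the upper bound.

For the lower bound, use the stream of Section 4.1 for $T_0$ rounds. The comparator $-1$ loses $T_0(1-r/3)\le T_0$, and the regret is at least $T_0/600$ by Theorem 2. Then continue the same label pattern with $x_t=-y_t$. The comparator has zero loss on these later rounds, so $L^*$ is unchanged and the regret cannot decrease. □

**Remarks.** For these parameters, fix a loss budget $0\le\Lambda(T)\le T$. The worst-case regret of clipped OHGD over streams and comparators with $L^*\le\Lambda(T)$ is $O(\sqrt T)$ if and only if $\Lambda(T)=O(\sqrt T)$.

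## 5 Conclusion

The published regret theorem for OHGD is false: a stream of period three forces linear regret while all weights stay bounded away from zero. Comparing each step with a shorter, non-increasing one gives a brief proof of a corrected theorem. It recovers the published bound for comparators of zero loss beyond an explicit horizon, and in general adds a term linear in the comparator's loss, which cannot be avoided. These results do not bear on the reported AUC, G-mean and F1 scores. Whether OHGD has a guarantee for such class-balanced measures is a question for future work.

## References

[Chen and Orabona, 2023] Keyi Chen and Francesco Orabona. Implicit interpretation of importance weight aware updates. arXiv:2307.11955, 2023.

[Crammer *et al.*, 2006] Koby Crammer, Ofer Dekel, Joseph Keshet, Shai Shalev-Shwartz, and Yoram Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

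[Reddi *et al.*, 2018] Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018. arXiv:1904.09237.

[Shalev-Shwartz and Singer, 2007] Shai Shalev-Shwartz and Yoram Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69(2–3):115–142, 2007.

[Wang *et al.*, 2014] Jialei Wang, Peilin Zhao, and Steven C. H. Hoi. Cost-sensitive online classification. *IEEE Transactions on Knowledge and Data Engineering*, 26(10):2425–2438, 2014.

[Zhou *et al.*, 2023] Han Zhou, Hongpeng Yin, Xuanhong Deng, and Yuyu Huang. Online harmonizing gradient descent for imbalanced data streams one-pass classification. In *Proceedings of the Thirty-Second International Joint Conference on Artificial Intelligence*, pages 2468–2475, 2023.

[Zhou *et al.*, 2025] Han Zhou, Hongpeng Yin, Xuanhong Deng, Yuyu Huang, and Hao Ren. Harmonized gradient descent for class imbalanced data stream online learning. arXiv:2508.11353, 2025.

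[Zinkevich, 2003] Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pages 928–936, 2003.
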